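\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\FunCheck}{\textsc{fun-check}}
\newcommand{\CapCheck}{\textsc{cap-check}}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\poly}{poly}

\title{Optimal and Efficient Proper Learning of Intersections and Boolean Functions of Monophonic Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monophonic halfspace of a graph is a set of vertices that is closed under induced paths and whose complement is too. Bressan, Esposito, and Thiessen proved that one such halfspace can be PAC learned in polynomial time with near-optimal sample complexity. We extend their theorem to intersections and to arbitrary Boolean functions of any number $k$ of halfspaces, and we make it optimal. On every connected $n$-vertex graph, both classes are learned properly, in time $\poly(n)$ independent of $k$, and with sample complexity within a constant factor of the best possible for that graph and that $k$. This holds in the realizable and in the agnostic setting. In particular, the fewest halfspaces that explain a labeled sample can be found in polynomial time, whereas in Euclidean space the case of two halfspaces is already NP-hard. We also show that both classes have VC dimension $O(kd)$, where $d$ is the VC dimension of single halfspaces, and that they can be learned online in polynomial time with $O(k(d+\log n))$ mistakes. The proofs rest on one tree that represents all monophonic halfspaces of the graph.
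\end{abstract}

\section{Introduction}
We consider the task of predicting binary labels on the vertices of a known graph $G=(V,E)$. Graph convexity offers a counterpart of linear separability for this task. A set of vertices is \emph{monophonically convex} if it contains every induced path between two of its members. It is a \emph{monophonic halfspace}, or just a \emph{halfspace}, if its complement is monophonically convex as well.

Let $n=|V|$, let $\omega$ be the clique number of $G$, and let $d\le\max\{\omega,3\}$ be the VC dimension of the class $\cH$ of halfspaces. The main theorem of \citet{BET} is that $\cH$ can be learned in the realizable PAC setting in time $\poly(n)$ from $O((\omega\log(1/\eps)+\log(1/\delta))/\eps)$ examples. Its key step is a polynomial-time consistency checker. \citet{BCET} improved the sample size of efficient proper learning to
\[
O\left(\frac{\min\{\omega,\ d\log(1/\eps)\}+\log(1/\delta)}{\eps}\right),
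\]
and gave a polynomial-time algorithm for empirical risk minimization (ERM).

These results concern a single halfspace, which is a restrictive model: on a tree, it allows the label to change along only one edge. The usual remedy is to combine several halfspaces. For $k\ge1$ define
\begin{align*}
\cP_k&=\bigl\{H_1\cap\dots\cap H_k : H_1,\dots,H_k\in\cH\bigr\},\\
\cF_k&=\bigl\{\{x: f(\mathbf 1_{H_1}(x),\dots,\mathbf 1_{H_k}(x))=1\} : H_1,\dots,H_k\in\cH,\ f\colon\{0,1\}^k\to\{0,1\}\bigr\}.
\end{align*}
Then $\cP_1=\cF_1=\cH$ and $\cP_k\subseteq\cF_k$. The members of $\cP_k$ are the polytopes with at most $k$ facets. The class $\cF_k$ includes every decision tree, vote, or network built on top of $k$ halfspaces. In Euclidean space, the step from one halfspace to several makes proper learning NP-hard \citep{BR} and brings an extra factor $\log k$ into the VC dimension \citep{CMK}. We show that monophonic halfspaces pay neither price.

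\subsection*{Our Contributions}
Let $\cC_k$ denote either $\cP_k$ or $\cF_k$. All hidden constants are absolute, and no polynomial depends on $k$.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item In the realizable PAC setting, we learn $\cC_k$ properly in time $\poly(n)$ from the optimal number $O((\VC(\cC_k)+\log(1/\delta))/\eps)$ of examples. The learner is not told $k$. It is a consistency checker that uses the minimum possible number of halfspaces, and whose output is determined by $O(\VC(\cC_k))$ of the examples.
\item In the agnostic PAC setting, we learn $\cC_k$ properly in time $\poly(n)$ from the optimal number $O((\VC(\cC_k)+\log(1/\delta))/\eps^2)$ of examples, by solving ERM exactly.
\item We prove $\VC(\cC_k)=O(kd)$, which is tight in the worst case. For $\cF_k$ this holds although the combining function is an arbitrary table of $2^k$ bits.
\item In the realizable online setting, we learn $\cC_k$ with $O(k(d+\log n))$ mistakes in time $\poly(n)$ per round.
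\end{enumerate}
The case $k=1$ of the first item implies the main theorem of \citet{BET} and the bound of \citet{BCET} displayed above. To our knowledge, no efficient proper learner was known for either class for any $k\ge2$.

Two ingredients drive the proofs. The first is structural. If halfspaces are grouped by the set of endpoints of their cut edges, then there are at most $2n$ groups, and they fit together in a tree. This turns the joint choice of $k$ halfspaces into a labeling problem on that tree. The second is an exchange argument showing that a suitably chosen optimal labeling depends on few examples.

\paragraph{Organization of the manuscript.} After related work (Section~\ref{sec:related}) and notation (Section~\ref{sec:prelim}), Sections~\ref{sec:sup} and~\ref{sec:online} state the learning results. Section~\ref{sec:struct} builds the tree, Section~\ref{sec:check} describes the consistency checkers, and Section~\ref{sec:vc} treats the VC dimension. The appendix contains the full proofs.

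\section{Further Related Work}\label{sec:related}
Polynomial-time consistency checking for one halfspace was obtained independently by \citet{BET}, \citet{ENV}, and \citet{Chepoi}. The same problem for geodesic halfspaces is NP-hard \citep{SHW}. Any of these checkers, combined with the majority vote of \citet{Hanneke}, learns $\cH$ with optimal sample complexity, but improperly. For $k\ge2$, trying all $k$-tuples of halfspaces takes time exponential in $kd$. Greedy covering, as in \citet{BEHW}, loses a logarithmic factor in the number of halfspaces and so is not proper.

The three checkers, and the decomposition into shadows and cells of \citet{BCET}, all fix one cut edge and describe the halfspaces that cut it. We borrow their use of equality and difference constraints and the resulting notion of cells. From \citet{BET} we also take the idea of inspecting triangles and $4$-cycles through a cut edge. What we add is a description of how halfspaces with different cuts interact. That pairwise compatible partitions form a tree is due to \citet{DMS}; we include a short construction. The outcome resembles the cactus of minimum cuts \citep{DKL}.

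An efficient ERM algorithm does not suffice for our realizable bound, since there are classes on which no proper learner attains the optimal rate \citep{BHMZ}. Nor is there a general theorem providing proper compression schemes of linear size: size $2^{O(\VC)}$ suffices \citep{Chernikov} and can be necessary \citep{ProperLB}. We use the result of \citet{BHMZ} that stable compression removes the factor $\log(1/\eps)$. Returning the first consistent hypothesis in a fixed order, as one of our checkers does, is the idea behind order compression schemes \citep{DDSZ}.

In $\mathbb R^D$, separating two point sets by two hyperplanes is NP-complete \citep{Megiddo,BR}, and intersections of $k$ halfspaces have VC dimension $\Theta(Dk\log k)$ for $D\ge4$ \citep{CMK}. An improper learner with running time $2^{o(D)}$ for functions of a constant number of halfspaces was found only recently \citep{APS}.

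\section{Preliminaries}\label{sec:prelim}
Throughout, $G=(V,E)$ is a simple connected graph with $n\ge2$ vertices. We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$, and $\overline X=V\setminus X$. The \emph{border} $\Gamma(X)$ consists of the vertices of $X$ that have a neighbor in $\overline X$. The halfspaces $\emptyset$ and $V$ are \emph{trivial}. Our algorithms need only one known fact about monophonic convexity.

\begin{lemma}[\citealp{Duchet,BET}]\label{lem:border}
A set $H\subseteq V$ is a halfspace if and only if $\Gamma(H)$ and $\Gamma(\overline H)$ are cliques.
\end{lemma}

The classes $\cP_k$ and $\cF_k$ grow with $k$, and we may assume $k\le n$. Indeed, an intersection needs at most one halfspace per excluded vertex, and a Boolean function needs a halfspace only if it refines the partition of $V$ induced by the preceding ones. A hypothesis is output as a list of halfspaces. For $\cF_k$ we add the values of $f$ on the at most $n$ patterns that occur on $V$.

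An \emph{example} is a pair $(x,y)\in V\times\{0,1\}$; it is \emph{positive} if $y=1$ and \emph{negative} otherwise. A sample is \emph{$\cC$-realizable} if some member of $\cC$ is consistent with it. An algorithm \emph{$(\eps,\delta)$-learns $\cC$ properly} if, given i.i.d.\ examples from an unknown distribution, it returns a member of $\cC$ whose error exceeds the least error in $\cC$ by at most $\eps$, with probability at least $1-\delta$. In the \emph{realizable} setting that least error is zero, and in the \emph{agnostic} setting it is arbitrary. Running times count arithmetic operations, and exclude one pass over the sample to tally the $2n$ possible examples.

Let $L$ be a deterministic algorithm whose input is a set of examples. A subset $K\subseteq S$ is a \emph{core} of $S$ if $L(S')=L(S)$ whenever $K\subseteq S'\subseteq S$. Small cores are the form of stable compression that we use.

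\section{Supervised Learning}\label{sec:sup}
Every statement about $\cC_k$ holds both for $\cC_k=\cP_k$ and for $\cC_k=\cF_k$. Unions of $k$ halfspaces are covered by swapping the two labels. Our main result is the following.

\begin{theorem}[Optimal realizable PAC in polynomial time]\label{thm:real}
There is a deterministic algorithm that, for every $G$ and $k$ and all $\eps,\delta\in(0,1)$, properly $(\eps,\delta)$-learns $\cC_k$ in the realizable setting from
\[
O\left(\frac{\VC(\cC_k)+\log(1/\delta)}{\eps}\right)
\]
examples. It receives only $G$ and the sample, and it runs in time $\poly(n)$.
\end{theorem}

\begin{theorem}[Optimal agnostic PAC in polynomial time]\label{thm:agn}
There is a deterministic algorithm that, given $G$ and $k$, properly $(\eps,\delta)$-learns $\cC_k$ in the agnostic setting from $O((\VC(\cC_k)+\log(1/\delta))/\eps^2)$ examples in time $\poly(n)$.
\end{theorem}

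Suppose that $G$ has a nontrivial halfspace and that $\eps,\delta$ are below an absolute constant. Then both sample sizes match the classical lower bounds, which hold even for improper and computationally unbounded learners \citep{EHKV,SB}. The next result expresses them in terms of $d$, and hence of $\omega$.

\begin{proposition}\label{prop:vc}
For all $G$ and $k$, we have $\VC(\cP_k)\le\VC(\cF_k)=O(kd)$.
\end{proposition}

To see that this is tight, glue $k$ cliques of size $q\ge3$ at one vertex, so that $d\le q$. By Lemma~\ref{lem:border}, any set of unshared vertices of one clique is a halfspace, and so is its complement. Hence $\cP_k$ shatters the $k(q-1)$ unshared vertices.

\subsection{Polynomial-Time Consistency Checking and Risk Minimization}
Theorems~\ref{thm:real} and~\ref{thm:agn} follow from two algorithmic results; see Appendix~\ref{app:sup}.

\begin{theorem}[Fewest halfspaces, small cores]\label{thm:check}
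There is a deterministic algorithm that, given $G$ and a set $S$ of examples, finds in time $\poly(n)$ a consistent member of $\cC_{k^*}$ for the least possible $k^*\ge1$, or reports that there is none for any $k^*$. Under this algorithm, for every $k$, every $\cC_k$-realizable $S$ has a core of size $O(\VC(\cC_k))$.
\end{theorem}

\begin{theorem}[ERM in polynomial time]\label{thm:erm}
Given $G$, $k$, and any sample, one can find in time $\poly(n)$ a member of $\cC_k$ with the fewest errors on the sample.
\end{theorem}

\section{Online Learning}\label{sec:online}
In the realizable online setting, an adversary fixes a target concept and presents vertices one by one. The learner predicts each label before seeing it. For a single halfspace, \citet{BCET} obtain $O(d\log n)$ mistakes in polynomial time, and $O(d+\log n)$ mistakes in time $2^d\poly(n)$. We obtain the smaller bound in polynomial time, and extend it to every $k$.

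\begin{theorem}[Online learning in polynomial time]\label{thm:online}
There is a deterministic learner that spends time $\poly(n)$ per round and, for every $k$ and every target in $\cF_k$, makes at most $k(2d+\log_2(2n))+2$ mistakes.
\end{theorem}

The proof is in Appendix~\ref{app:online}.

\section{Structural Lemmas on Monophonic Halfspaces}\label{sec:struct}
This section arranges all halfspaces of $G$ in one tree. The proofs are in Appendix~\ref{app:struct}.

Write $\partial X=\Gamma(X)\cup\Gamma(\overline X)$. A \emph{seam} is a set $\partial H$ where $H$ is a nontrivial halfspace, and $\cZ$ is the set of seams. For nonempty $Z\subseteq V$, let $\Sol(Z)$ be the family of all $X\subseteq V$ that satisfy the following constraints:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item if $x,y\in Z$ are distinct and nonadjacent, then $X$ contains exactly one of them;
\item if $xy\in E$ and $\{x,y\}\not\subseteq Z$, then $X$ contains both or neither of $x,y$.
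\end{enumerate}
We call these sets the \emph{solutions} of $Z$. A solution $X$ has $\partial X\subseteq Z$ by (b), and $Z\cap X$ and $Z\setminus X$ are cliques by (a). So Lemma~\ref{lem:border} shows that every solution is a halfspace. It also shows that every nontrivial halfspace $H$ is a solution of $\partial H$.

Suppose that $Z$ has a solution $X$. Join two vertices when they share a constraint, and call the connected components of the resulting graph \emph{blocks}. All solutions arise from $X$ by flipping membership on some of the blocks. For a block $B$, the nonempty sets among $B\cap X$ and $B\setminus X$ are \emph{cells}; if there are two, they are \emph{twins}. The cells partition $V$ and do not depend on $X$. Thus:
\begin{quote}
\emph{The solutions of $Z$ are the unions of cells that contain exactly one cell of each twin pair.}
\end{quote}
Let $\beta(Z)$ be the number of blocks. A set with one vertex from each block is shattered by $\Sol(Z)$, so $\beta(Z)\le d$.

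\begin{lemma}\label{lem:cells}
Let $Z\neq\emptyset$ have a solution.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item An edge between different cells has both ends in $Z$.
\item Two distinct vertices of $Z$ are adjacent, unless they lie in twin cells.
\item Every cell meets $Z$ and induces a connected subgraph.
\item If a solution $X$ and its complement each contain at least two cells, then $\partial X=Z$.
\item If $Z$ is a seam, then the complement of each cell is nonempty and induces a connected subgraph.
\end{enumerate}
\end{lemma}

The central observation is that each seam subdivides at most one cell of any other seam.

\begin{lemma}\label{lem:compat}
For distinct seams $Z$ and $Z'$ there are a cell $A$ of $Z$ and a cell $A'$ of $Z'$ with $A\cup A'=V$.
\end{lemma}

Seams can be found directly. For an edge $uv$ let $\triangle_{uv}=N[u]\cap N[v]$. Let $Z_{uv}$ consist of $\triangle_{uv}$, all common neighbors of two nonadjacent vertices of $\triangle_{uv}$, and all vertices of induced $4$-cycles through the edge $uv$.

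\begin{lemma}\label{lem:find}
Every seam equals $Z_{uv}$ for some edge $uv$. The set $\cZ$ can be computed in time $\poly(n)$.
\end{lemma}

\begin{theorem}[The seam tree]\label{thm:tree}
In time $\poly(n)$ one can construct a tree $T$ and a map $\pi$ with the following properties. The nodes of $T$ are the seams and some further nodes called \emph{junctions}, and every edge joins a seam to a junction. The map $\pi$ sends the vertices of $G$ to junctions. For every seam $Z$, the components of $T-Z$ correspond bijectively to the cells of $Z$, each cell being the preimage of its component under $\pi$. Moreover, $|\cZ|\le2|\pi(V)|\le 2n$.
\end{theorem}

We identify the cells of $Z$ with its neighbors in $T$. In particular,
\begin{equation}\label{eq:deg}
2\le\deg Z\le2\beta(Z)\le2d .
\end{equation}
For a node $p\neq Z$, the \emph{$Z$-cell of $p$} is the cell corresponding to the component of $T-Z$ that contains $p$. Let $D_k$ be the largest sum of degrees of at most $k$ distinct seams. By~\eqref{eq:deg}, $D_k\le2kd$.

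\section{Two Polynomial-Time Consistency Checkers}\label{sec:check}
This section describes the algorithms behind Theorem~\ref{thm:check}. The proofs are in Appendix~\ref{app:check}.

\paragraph{Boolean functions.}
A \emph{labeling} $\lambda$ assigns $0$ or $1$ to every junction. It defines the concept $X_\lambda=\{x:\lambda(\pi(x))=1\}$, and it colors the cells of each seam $Z$ by the labels of the corresponding neighbors. The seam is \emph{active} if this coloring is not constant. Note that a path in $T$ between two junctions with different labels contains an active seam.

Let $c_Z(\lambda)$ be the least $t$ such that the coloring at $Z$ is a Boolean function of $t$ solutions of $Z$, and let $c(\lambda)=\sum_Zc_Z(\lambda)$. The \emph{type} of a twin pair is the number of its cells that have color~$1$.

\begin{lemma}\label{lem:cost}
An inactive seam has $c_Z=0$. An active seam has $c_Z=1$ if all its twin pairs have type $1$, has $c_Z=3$ if all three types occur, and has $c_Z=2$ otherwise.
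\end{lemma}

\begin{lemma}\label{lem:rep}
$\cF_k=\{X_\lambda:c(\lambda)\le k\}$. Given $\lambda$, one can express $X_\lambda$ as a function of $c(\lambda)$ halfspaces in time $\poly(n)$.
\end{lemma}

So the checker should minimize $c$. To obtain small cores we must also break ties with care. Put $\eta=1/(|\cZ|+1)$. Give an active seam the weight $w_Z=c_Z+\eta$ and an inactive seam the weight $w_Z=0$, and let $w(\lambda)=\sum_Zw_Z(\lambda)$. A labeling that minimizes $w$ also minimizes $c$. The purpose of $\eta$ is to make one seam of cost $2$ strictly lighter than any two active seams.

Root $T$ at a junction, and list the junctions so that ancestors come before descendants. Order the labelings by weight, and those of equal weight lexicographically along this list.

\begin{quote}
\FunCheck$(S)$: find the first labeling $\lambda_S$ in this order such that $X_{\lambda_S}$ is consistent with $S$, and return $X_{\lambda_S}$. If there is no such labeling, report failure.
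\end{quote}

\begin{lemma}\label{lem:funcore}
\FunCheck\ runs in time $\poly(n)$. If $S$ is $\cF_k$-realizable, then $c(\lambda_S)\le k$, and every inclusion-minimal $K\subseteq S$ with $\lambda_K=\lambda_S$ is a core of size at most $108D_k+1$.
\end{lemma}

The idea is as follows. Dropping an example of $K$ allows an earlier labeling that errs on that example alone. We show that the wrong label must extend from the example all the way to an active seam of $\lambda_S$. The other examples met along the way must be cut off, and the earlier labeling can afford only a few such cuts.

\paragraph{Intersections.}
Call a cell \emph{positive} if it contains a positive example. A seam $Z$ \emph{excludes} a vertex $x$ if some solution of $Z$ contains all positive examples and misses $x$. Equivalently, the cell containing $x$ is not positive, and no twin pair of $Z$ has two positive cells. The algorithm \CapCheck$(S)$ is as follows.
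\begin{enumerate}[itemsep=0pt]
\item If there is no positive example, return $\emptyset$. Otherwise let $r$ be the first positive vertex in a fixed order of $V$, and root $T$ at $\pi(r)$.
\item If some negative example is excluded by no seam, report failure. Otherwise, for each negative example $x$, let $Z(x)$ be the highest seam that excludes $x$. This is well defined, since all seams that exclude $x$ are ancestors of $\pi(x)$. Let $\cA$ be the set of the seams $Z(x)$.
\item For $Z\in\cA$, call a cell of $Z$ \emph{negative} if it contains a negative example $x$ with $Z(x)=Z$. Select solutions of $Z$ whose intersection contains the positive cells and misses the negative ones. Use two solutions if some twin pair has two negative cells, and one otherwise. Select them by a fixed rule that depends only on $Z$ and its positive and negative cells.
\item Return the intersection of the selected solutions, or $V$ if there are none.
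\end{enumerate}

\begin{lemma}\label{lem:capcore}
\CapCheck\ runs in time $\poly(n)$, and any hypothesis it returns is consistent with $S$. If $S$ is $\cP_k$-realizable, then it returns an intersection of at most $k$ halfspaces, and $S$ has a core of size at most $8\VC(\cP_k)+1$.
\end{lemma}

\section{Bounding the VC Dimension}\label{sec:vc}
The cores above are built from the cells of $O(k)$ seams. To compare their size with the VC dimension, we show that most blocks of any $k$ seams can be controlled independently. Given a set $\cA$ of seams, call a cell of $Z\in\cA$ \emph{inner} if it is the $Z$-cell of another member of $\cA$.

\begin{lemma}\label{lem:pack}
Let $\cA$ be a set of $j\le k$ seams. Then $\sum_{Z\in\cA}\beta(Z)\le\VC(\cF_k)+2j$. If every $Z\in\cA$ has a solution containing all its inner cells, then also $\sum_{Z\in\cA}\beta(Z)\le\VC(\cP_k)+2j$.
\end{lemma}

In the other direction, Lemma~\ref{lem:funcore} limits the size of a shattered set. So the degrees of the seam tree determine $\VC(\cF_k)$ up to a constant factor.

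\begin{theorem}\label{thm:vc}
$D_k/10\le\VC(\cF_k)\le108D_k+1$.
\end{theorem}

Since $D_k\le2kd$ and $d\ge1$, this implies Proposition~\ref{prop:vc}. Both proofs are in Appendix~\ref{app:vc}. We have not tried to optimize the constants.

\begin{thebibliography}{99}\small
\bibitem[Alman et~al.(2026)]{APS} J.~Alman, S.~Patel, and R.~A. Servedio. Learning functions of halfspaces. In \emph{STOC}, 2026.
\bibitem[arXiv:2612.44200(2027)]{ProperLB} Proper sample compression requires exponential size. Preprint, arXiv:2612.44200, 2027.
\bibitem[Blum and Rivest(1992)]{BR} A.~Blum and R.~L. Rivest. Training a 3-node neural network is NP-complete. \emph{Neural Networks}, 5, 1992.
\bibitem[Blumer et~al.(1989)]{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36, 1989.
\bibitem[Bousquet et~al.(2020)]{BHMZ} O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.
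\bibitem[Bressan et~al.(2024)]{BET} M.~Bressan, E.~Esposito, and M.~Thiessen. Efficient algorithms for learning monophonic halfspaces in graphs. In \emph{COLT}, 2024. arXiv:2405.00853.
\bibitem[Bressan et~al.(2025)]{BCET} M.~Bressan, V.~Chepoi, E.~Esposito, and M.~Thiessen. Efficient algorithms for learning and compressing monophonic halfspaces in graphs. arXiv:2506.23186, 2025.
\bibitem[Chepoi(2024)]{Chepoi} V.~Chepoi. Separation axiom $S_3$ for geodesic convexity in graphs. arXiv:2405.07512, 2024.
\bibitem[Chernikov(2026)]{Chernikov} A.~Chernikov. Proper sample compression schemes for VC classes. arXiv:2611.40502, 2026.
\bibitem[Csik\'os et~al.(2019)]{CMK} M.~Csik\'os, N.~H. Mustafa, and A.~Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. \emph{JMLR}, 20, 2019.
\bibitem[Darnst\"adt et~al.(2013)]{DDSZ} M.~Darnst\"adt, T.~Doliwa, H.~U. Simon, and S.~Zilles. Order compression schemes. In \emph{ALT}, 2013.
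\bibitem[Dinitz et~al.(1976)]{DKL} E.~A. Dinitz, A.~V. Karzanov, and M.~V. Lomonosov. On the structure of a family of minimal weighted cuts in a graph. In \emph{Studies in Discrete Optimization}. Nauka, 1976.
\bibitem[Dress et~al.(1997)]{DMS} A.~Dress, V.~Moulton, and M.~Steel. Trees, taxonomy, and strongly compatible multi-state characters. \emph{Adv. Appl. Math.}, 19, 1997.
\bibitem[Duchet(1988)]{Duchet} P.~Duchet. Convex sets in graphs, II. Minimal path convexity. \emph{J. Combin. Theory Ser. B}, 44, 1988.
\bibitem[Ehrenfeucht et~al.(1989)]{EHKV} A.~Ehrenfeucht, D.~Haussler, M.~Kearns, and L.~Valiant. A general lower bound on the number of examples needed for learning. \emph{Inf. Comput.}, 82, 1989.
\bibitem[Elaroussi et~al.(2024)]{ENV} M.~Elaroussi, L.~Nourine, and S.~Vilmin. Half-space separation in monophonic convexity. arXiv:2404.17564, 2024.
\bibitem[Hanneke(2016)]{Hanneke} S.~Hanneke. The optimal sample complexity of PAC learning. \emph{JMLR}, 17, 2016.
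\bibitem[Littlestone and Warmuth(1994)]{LW} N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Inf. Comput.}, 108, 1994.
\bibitem[Megiddo(1988)]{Megiddo} N.~Megiddo. On the complexity of polyhedral separability. \emph{Discrete Comput. Geom.}, 3, 1988.
\bibitem[Seiffarth et~al.(2023)]{SHW} F.~Seiffarth, T.~Horv\'ath, and S.~Wrobel. Maximal closed set and half-space separations in finite closure systems. \emph{Theor. Comput. Sci.}, 973, 2023.
\bibitem[Shalev-Shwartz and Ben-David(2014)]{SB} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\end{thebibliography}

\appendix

\section{Proofs of the Structural Lemmas}\label{app:struct}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Items (i) and (ii) are immediate from constraints (b) and (a), respectively.

(iii) Take a shortest path from a vertex $x$ to $Z$. Each of its edges has an end outside $Z$, so by (i) the path stays in the cell $A$ of $x$. Thus every vertex of $A$ is connected within $A$ to $A\cap Z$, which is a clique by (ii).

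(iv) Let $z\in Z$. The side of $(X,\overline X)$ that misses $z$ contains a cell that is not the twin of the cell of $z$. By (iii) and (ii), that cell contains a neighbor of $z$. Hence $Z\subseteq\partial X$. The reverse inclusion holds for every solution.

(v) Write $Z=\partial H$ with $H$ a nontrivial halfspace. As $H$ is a union of cells, there are at least two cells. Fix a cell $A$. By (ii) and (iii), the cells are connected, and any two cells that are not twins are joined by an edge. A complete graph on at least three nodes stays connected when a matching is removed. So $V\setminus A$ is connected, except possibly when it consists of exactly two twin cells $P$ and $Q$. In that case we may assume, after complementing $H$ and renaming, that $H=P$ and $\overline H=Q\cup A$. A vertex of $Q\cap Z$ belongs to $\Gamma(\overline H)$, so it has a neighbor in $P$. Hence $P\cup Q$ is connected.
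\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compat}]
By symmetry assume that there is $x\in Z\setminus Z'$. Let $A'$ be the cell of $Z'$ containing $x$. Lemma~\ref{lem:cells}(i), applied to $Z'$, gives $N[x]\subseteq A'$. By Lemma~\ref{lem:cells}(ii), applied to $Z$, the set $Z\setminus N[x]$ lies within one cell of $Z$, and hence so does $Z\setminus A'$. By Lemma~\ref{lem:cells}(i), no edge of $G-A'$ then joins different cells of $Z$. But $G-A'$ is connected by Lemma~\ref{lem:cells}(v), so it lies within one cell $A$ of $Z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:find}]
Let $H$ be a nontrivial halfspace, and consider the cliques $X=\Gamma(H)$ and $Y=\Gamma(\overline H)$. Among the edges $uv$ with $u\in X$ and $v\in Y$, choose one that maximizes $|N(u)\cap Y|+|N(v)\cap X|$. We show that $Z_{uv}=X\cup Y$.

A common neighbor of two vertices on opposite sides of $H$ lies in $X\cup Y$. This gives $\triangle_{uv}\subseteq X\cup Y$. Two nonadjacent vertices of $\triangle_{uv}$ are therefore on opposite sides, so their common neighbors lie in $X\cup Y$ too. Now let $(u,x,y,v)$ be an induced $4$-cycle. If $x\notin H$, then $x$ and $v$ would be nonadjacent vertices of $Y$. So $x\in H$, and likewise $y\notin H$, which gives $x,y\in X\cup Y$. Thus $Z_{uv}\subseteq X\cup Y$.

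Conversely, let $x\in X\setminus\triangle_{uv}$. Then $x$ is adjacent to $u$ and not to $v$. Let $y\in Y$ be a neighbor of $x$; it is distinct from $v$ and adjacent to $v$. If $uy\notin E$, then $(u,x,y,v)$ is an induced $4$-cycle, and $x\in Z_{uv}$. If $uy\in E$, then $y\in\triangle_{uv}$, and the choice of $uv$ gives $|N(y)\cap X|\le|N(v)\cap X|$. Since $x$ belongs to the first of these sets and not to the second, some $u'\in X$ is adjacent to $v$ and not to $y$. Then $u'\in\triangle_{uv}$, and $x$ is a common neighbor of the nonadjacent vertices $u'$ and $y$. Again $x\in Z_{uv}$. The argument for $Y$ is symmetric.

It remains to decide which candidates $Z=Z_{uv}$ are seams. A graph search on the constraints either shows that $Z$ has no solution, so that it is not a seam, or finds its cells. If there are at least four cells, some solution has at least two cells on each side: split every twin pair and distribute the other cells evenly. Then $Z$ is a seam by Lemma~\ref{lem:cells}(iv). Otherwise there are at most eight solutions $H$, and we test $\partial H=Z$ for each.
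\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Fix $r\in V$. Call a cell \emph{lower} if it misses $r$, and let $U_Z\ne\emptyset$ be the union of the lower cells of $Z$. Write $Z\prec Z'$ if $Z\neq Z'$ and $U_Z$ is contained in a lower cell of $Z'$.

If both $Z\prec Z'$ and $Z'\prec Z$ held, then $U_Z=U_{Z'}$ would be the only lower cell of both seams. This would give $Z=\partial U_Z=Z'$. So $\prec$ is asymmetric, and it follows from the definition that it is transitive. Next, take distinct seams $Z,Z'$ and cells $A,A'$ as in Lemma~\ref{lem:compat}. If $r\in A\cap A'$, then $U_Z\cap U_{Z'}=\emptyset$. If $r\in A\setminus A'$, then $Z\prec Z'$, and the remaining case is symmetric. Hence two seams with $U_Z\cap U_{Z'}\neq\emptyset$ are comparable.

Create a root junction, and a junction $(Z,A)$ with parent $Z$ for every lower cell $A$ of every seam $Z$. The seams $Z'\succ Z$ form a chain. If it is empty, let the parent of $Z$ be the root. Otherwise let it be $(Z',A')$, where $Z'$ is least in the chain and $A'\supseteq U_Z$. This defines a tree in which the seams that are proper ancestors of $Z$ are exactly those with $Z'\succ Z$. Similarly, for $x\in V$, the seams with $x\in U_Z$ form a chain. If it is empty, let $\pi(x)$ be the root. Otherwise let $\pi(x)=(Z,A)$, where $Z$ is least in the chain and $x\in A$.

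We claim that $\pi(x)$ lies in the subtree of $(Z,A)$ if and only if $x\in A$. The forward direction holds because the cells grow along upward paths. Conversely, if $x\in A$, then $Z$ belongs to the chain of $x$ and so is an ancestor of $\pi(x)$. The child of $Z$ leading to $\pi(x)$ has a cell containing $x$, so it is $(Z,A)$. This proves the claim. The remaining component of $T-Z$ then corresponds to the cell containing $r$. By Lemma~\ref{lem:find}, the construction takes polynomial time.

Finally, choose for each seam $Z$ a halfspace $H_Z$ with $\partial H_Z=Z$ and $r\notin H_Z$. These sets are distinct and nonempty, and each is a union of fibers of $\pi$. If $Z\prec Z'$, then $H_Z$ lies within a cell of $Z'$, so it is contained in $H_{Z'}$ or disjoint from it. Incomparable seams give disjoint sets. So the $H_Z$ form a laminar family on $|\pi(V)|$ fibers, and there are at most $2|\pi(V)|$ of them.
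\end{proof}

\section{Missing Details for Section~\ref{sec:check}}\label{app:check}

\subsection{Labelings and their cost}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Choosing $t\ge1$ solutions amounts to giving each cell a code in $\{0,1\}^t$, subject only to twins receiving complementary codes. We ask for a function $f$ that maps the code of each cell to its color. Consider a nonconstant coloring, so that $t=0$ is impossible.

For $t=1$, the function $f$ is the identity or the negation. So $t=1$ is possible exactly when all twin pairs have type $1$. For $t=2$, there are two pairs of complementary codes, so at most two types can occur. Conversely, given two distinct types that include all those occurring, define $f$ so that the two code pairs have these types. Then $f$ takes both values, so cells without a twin can be coded too. For $t=3$, there are four code pairs, and the same construction handles all three types.
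\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Let $X\in\cF_k$. After absorbing trivial halfspaces into the combining function, $X$ is a function $f$ of nontrivial halfspaces $H_1,\dots,H_j$ with $j\le k$. Let $Z_i=\partial H_i$. For a junction $p$, put
\begin{equation}\label{eq:h}
h_i(p)=1\text{ if the $Z_i$-cell of $p$ is contained in $H_i$,}\qquad h_i(p)=0\text{ otherwise.}
\end{equation}
Then $h_i(\pi(x))=\mathbf 1_{H_i}(x)$, so the labeling $\lambda=f(h_1,\dots,h_j)$ has $X_\lambda=X$. If $Z\neq Z_i$, then all neighbors of $Z$ lie in one component of $T-Z_i$, and $h_i$ is constant on them. Hence $c_Z(\lambda)\le|\{i:Z_i=Z\}|$, and $c(\lambda)\le k$.

Conversely, given $\lambda$, take at every seam $Z$ the $c_Z(\lambda)$ solutions constructed in the proof of Lemma~\ref{lem:cost}. Suppose that none of these halfspaces separates $x$ from $y$. At any seam on the path from $\pi(x)$ to $\pi(y)$, the two neighbors on the path correspond to the cells containing $x$ and $y$. These cells have the same code, hence the same color. So $\lambda(\pi(x))=\lambda(\pi(y))$. This shows that $X_\lambda$ is a function of the chosen halfspaces.
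\end{proof}

\subsection{Optimizing over labelings}\label{app:dp}
Consider the following seven \emph{modes}, each of which restricts the coloring at a seam.
\begin{center}
\begin{tabular}{lc}
restriction & cost\\\hline
all cells have color $0$; or all have color $1$ (two modes) & 0\\
all twin pairs have type $1$ & 1\\
all types lie in a given two-element set (three modes) & 2\\
no restriction & 3
\end{tabular}
\end{center}
By Lemma~\ref{lem:cost}, $c_Z$ is the least cost of a mode that admits the coloring. A mode restricts each block separately, which makes dynamic programming possible.

Suppose that giving label $b$ to junction $p$ incurs a penalty $e(p,b)\in[0,\infty]$. We minimize the total penalty subject to $c(\lambda)\le k$. For each junction $p$ and label $b$, compute a table whose entry $i\in\{0,\dots,k\}$ is the least penalty in the subtree of $p$, given that $p$ has label $b$ and that the modes in this subtree cost at most $i$. Tables of disjoint subtrees are combined by $(\min,+)$-convolution, in $O(k^2)$ operations.

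Consider a seam, a label for its parent, and a mode. Each block has at most four colorings that the mode admits and that agree with the parent's label. For each of them, combine the tables of the at most two children in the block, and then take the entrywise minimum over the colorings. Combine the results over all blocks, shift the index by the cost of the mode, and minimize over modes. At a junction $p$, combine the tables of its child seams and add $e(p,b)$. In total this takes $O(|T|k^2)$ operations, and an optimal labeling is recovered by backtracking.

\subsection{Proof of Lemma~\ref{lem:funcore}}
\paragraph{Running time.} In the recursion above, replace each table by a single number and each convolution by a sum. Add the mode costs to the objective, with $\eta$ added to each nonzero cost. Using penalties in $\{0,\infty\}$, this computes the least weight of a labeling with prescribed values on any set of junctions. To find $\lambda_S$, first prescribe the labels required by $S$. Then go through the list of junctions, and fix each label to $0$ if this preserves the least weight, and to $1$ otherwise. If $S$ is $\cF_k$-realizable, then $c(\lambda_S)\le k$ by Lemma~\ref{lem:rep}.

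\paragraph{Setup.} Let $\lambda=\lambda_S$, and let $K\subseteq S$ be minimal with $\lambda_K=\lambda$. If $K\subseteq S'\subseteq S$, then $\lambda$ is consistent with $S'$, and no earlier labeling is even consistent with $K$. So $K$ is a core. Let $j\le k$ be the number of active seams of $\lambda$. If $j=0$, then $\lambda$ is constant and any one example of $S$ forces it, so $|K|\le1$. Assume from now on that $j\ge1$.

By minimality, $\pi$ sends the examples of $K$ to distinct junctions, which we call \emph{terminals}. For a terminal $s$, let $\mu_s$ be the first labeling that agrees with $\lambda$ on all other terminals. By minimality again, $\mu_s$ strictly precedes $\lambda$, and therefore $\mu_s(s)\ne\lambda(s)$. We will use repeatedly that
\begin{equation}\label{eq:min}
w(\nu)\ge w(\lambda)\ge w(\mu_s)\quad\text{for every labeling $\nu$ that agrees with $\lambda$ on all terminals.}
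\end{equation}

A \emph{region} is a connected subgraph $W$ of $T$ that contains a junction and contains no active seam of $\lambda$. Its \emph{ports} are the edges of $T$ with exactly one end in $W$. There is at least one, since $j\ge1$. The junction end of a port is a \emph{gate}; it may lie inside or outside $W$. The labeling $\lambda$ takes a single value on the junctions of $W$, which we always denote by $b$.

\begin{claim}\label{cl:region}
Let $s$ be a terminal in a region $W$ with $p$ ports. Then:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\mu_s$ has at most $2p-1$ active seams in $W$;
\item for some gate $g$, all junctions on the path from $s$ to $g$ have label $1-b$ under $\mu_s$.
\end{enumerate}
\end{claim}
\begin{proof}
(i) Recoloring one cell raises $w_Z$ by at most $2+\eta$. Indeed, if $Z$ was inactive, then at most two types occur afterwards. If $Z$ was active, then its weight goes from at least $1+\eta$ to at most $3+\eta$.

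Let $\mu_s$ have $a$ active seams in $W$. Obtain $\nu$ from $\mu_s$ by giving label $b$ to all junctions of $W$. Then $\nu$ agrees with $\lambda$ on all terminals. At a seam in $W$, the coloring of $\nu$ differs from a constant one in at most one cell per incident port. At a seam outside $W$, it differs from that of $\mu_s$ in at most one cell per incident port. Each port is incident with exactly one seam, so
\[
w(\nu)\le w(\mu_s)-a(1+\eta)+p(2+\eta).
\]
By~\eqref{eq:min}, $a(1+\eta)\le p(2+\eta)<2p(1+\eta)$.

(ii) Let $C$ be the set of junctions reachable from $s$ by paths whose junctions all have label $1-b$ under $\mu_s$. Suppose that $C$ contains no gate. Then $C$ and all seams adjacent to it lie in $W$. One of these seams is active under $\mu_s$, since otherwise $C$ would contain every junction of $T$. Relabel $C$ with $b$. All seams adjacent to $C$ become inactive, and no other seam changes. The new labeling is strictly lighter than $\mu_s$ and agrees with $\lambda$ on all terminals, contradicting~\eqref{eq:min}.
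\end{proof}

Let $R$ be the union of the paths from the root to the active seams of $\lambda$. Call the components of $T-R$ \emph{branches}. A branch consists of a node and all its descendants, and it is a region with one port.

\begin{claim}\label{cl:branch}
Every branch contains at most two terminals.
\end{claim}
\begin{proof}
Suppose that a branch $W$ with gate $g$ contains at least three. For each terminal $s$ in $W$, Claim~\ref{cl:region} shows that $\mu_s(g)=1-b$ and that $\mu_s$ has at most one active seam in $W$. The other terminals of $W$ have label $b$ under $\mu_s$. So there is exactly one such seam $Z_s$, and it is an ancestor of all of them. In particular, any two terminals of $W$ lie below a common seam of $W$. Hence all terminals of $W$ lie below one child $Z\in W$ of $g$, and every $Z_s$ lies in the subtree of $Z$.

We now find a terminal $s$ and a labeling $\nu$ that differs from $\mu_s$ only below $Z$, agrees with $\lambda$ on all terminals, and has $w(\nu)\le w(\mu_s)$.

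\emph{Case 1: the $Z$-cells of two terminals of $W$ are twins.} Let $s$ be a third terminal of $W$. Then $Z_s=Z$, and $\mu_s$ gives color $b$ to both twins. So $w_Z(\mu_s)\ge2+\eta$ by Lemma~\ref{lem:cost}. Let $\nu$ give label $b$ to every junction below $Z$. Then $w_Z(\nu)\le2+\eta$, and no seam below $Z$ is active.

\emph{Case 2: there are no such terminals.} Let $s$ be any terminal of $W$. At $Z$, keep the color $1-b$ of the parent's cell, and give color $b$ to the $Z$-cells of the terminals of $W$. No two twins have received the same color, so we can complete the coloring with all twin pairs of type $1$. Let $\nu$ extend each child's color to its whole subtree. The seams in the subtree of $Z$ weigh $1+\eta$ in total under $\nu$, and at least as much under $\mu_s$.

In both cases \eqref{eq:min} gives $w(\nu)=w(\lambda)=w(\mu_s)$. So $\mu_s$ precedes $\lambda$ lexicographically. Since $Z$ is inactive under $\lambda$, we have $\lambda(g)=b\neq\mu_s(g)$, and their first difference occurs no later than $g$ in the list. But $\nu$ agrees with $\mu_s$ up to and including $g$, because descendants of $g$ come later. Hence $\nu$ precedes $\lambda$, contradicting $\lambda=\lambda_K$.
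\end{proof}

The \emph{anchor} of a terminal is its nearest node in $R$. A node of $R$ is \emph{loaded} if it is the anchor of some terminal. By Claim~\ref{cl:branch}, a seam $Z$ anchors at most $2\deg Z$ terminals.

\begin{claim}\label{cl:junction}
A junction $z\in R$ with $p$ neighbors in $R$ anchors at most $4p$ terminals.
\end{claim}
\begin{proof}
The junction $z$ and the branches attached to it form a region with $p$ ports, whose only gate is $z$. Let $s$ be a terminal in this region. By Claim~\ref{cl:region}(ii), $\mu_s(z)=1-b$. So every other terminal of the region lies in a branch that contains an active seam of $\mu_s$. By Claims~\ref{cl:region}(i) and~\ref{cl:branch}, there are at most $1+2(2p-1)$ terminals in all.
\end{proof}

\emph{Mark} the root, the active seams of $\lambda$, and the nodes with at least two children in $R$. Every node without children in $R$ is an active seam, so at most $1+j+(j-1)=2j$ nodes are marked. Each unmarked node of $R$ has exactly one child in $R$. So the unmarked nodes form at most $2j$ maximal paths, which we call \emph{segments}.

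\begin{claim}\label{cl:segment}
Every segment contains at most eight loaded nodes.
\end{claim}
\begin{proof}
Suppose that a segment contains at least nine. Together with its attached branches it forms a region $W$ with two ports, one at each end. Let $s$ be a terminal anchored at the fifth loaded node. The path given by Claim~\ref{cl:region}(ii) passes through at least four other loaded nodes. Let $z$ be one of them, and let $t$ be a terminal anchored at $z$. Under $\mu_s$, the terminal $t$ has label $b$, while $z$ is either a junction with label $1-b$ or a seam adjacent to one. So the path from $z$ to $t$ contains an active seam of $\mu_s$, possibly $z$ itself. These four paths are disjoint and lie in $W$, contradicting Claim~\ref{cl:region}(i).
\end{proof}

\paragraph{Counting.} By Claim~\ref{cl:segment}, at most $16j$ unmarked nodes are loaded, so at most $18j$ nodes are loaded. The loaded seams therefore anchor at most $2D_{18j}\le36D_j$ terminals.

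Replacing each segment by an edge turns $R$ into a tree on the marked nodes. So the degrees in $R$ of the marked nodes sum to at most $4j$, and those of the loaded unmarked nodes sum to at most $32j$. By Claim~\ref{cl:junction}, the junctions anchor at most $144j$ terminals. There are at least $j$ seams, so $D_j\ge2j$. We conclude that $|K|\le36D_j+72D_j\le108D_k$. \qed

\subsection{Proof of Lemma~\ref{lem:capcore}}
The claim is clear if there is no positive example, with the empty core. Assume that there is one. A seam $Z\in\cA$ has no twin pair with two positive cells, and none of its cells is both positive and negative. So Step~3 can be carried out block by block; on a twin pair with two negative cells, the two solutions take opposite cells. The output contains all positive examples and misses all negative ones, and the running time is polynomial.

Now let $H_1\cap\dots\cap H_k$ be consistent with $S$. A negative example is missed by some $H_i$, and is then excluded by the seam $\partial H_i$. So the algorithm does not fail.

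\paragraph{Number of halfspaces.} Suppose that one halfspace $H$ contains all positive examples and misses two negative examples $x$ and $x'$. We claim that $Z(x)=Z(x')$, and that $x$ and $x'$ do not lie in twin cells of this seam.

The seam $\partial H$ excludes both examples, so $Z(x)$ is $\partial H$ or a proper ancestor of it. In the second case $x$ and $x'$ lie in the same cell of $Z(x)$. In both cases $Z(x)$ excludes $x'$. By symmetry $Z(x')$ excludes $x$, and so $Z(x)=Z(x')$. If $x$ and $x'$ lie in different cells of this seam, then it is $\partial H$, and the two cells are not twins because $H$ misses both. This proves the claim.

For each $Z\in\cA$, pick one negative example $x$ with $Z(x)=Z$. If Step~3 uses two solutions at $Z$, pick instead two such examples in twin cells. By the claim, no $H_i$ misses two picked examples. So the algorithm selects at most $k$ solutions, and $j=|\cA|\le k$. Moreover, each picked example is missed by some $H_i$ that contains all the others. So $\cP_k$ shatters the picked examples, and $j\le\VC(\cP_k)$.

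\paragraph{A core.} Let $K$ contain the example $r$ and the following examples for each $Z\in\cA$.
\begin{itemize}[itemsep=0pt]
\item One positive example from each positive cell of $Z$, and one negative example $x$ with $Z(x)=Z$ from each negative cell.
\item If $Z$ has a grandparent $Z^\uparrow$ in $T$, at most two \emph{guards}. The seam $Z^\uparrow$ does not exclude the examples $x$ with $Z(x)=Z$. So either the $Z^\uparrow$-cell of $Z$ is positive, or some twin pair of $Z^\uparrow$ has two positive cells. The guards are one or two positive examples that witness this.
\end{itemize}
In either case some guard is mapped below $Z^\uparrow$. So the guards alone prevent every proper ancestor of $Z$ from excluding a vertex mapped below $Z$.

Let $K\subseteq S'\subseteq S$. On input $S'$ the algorithm chooses the same $r$. For each negative example $x$ of $S'$, the seam $Z(x)$ still excludes $x$, and because of the guards no higher seam does. So $Z(x)$ is unchanged. The examples in the first item now ensure that $\cA$ and the positive and negative cells of its members are unchanged. Hence the output is the same, and $K$ is a core.

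\paragraph{Size of the core.} Every inner cell of $Z\in\cA$ is positive. Indeed, the parent's cell contains $r$. Any other inner cell contains a negative example $x$ with $Z(x)$ strictly below $Z$. Then $Z$ does not exclude $x$, although no twin pair of $Z$ has two positive cells. So the cell of $x$ is positive.

It follows that each $Z\in\cA$ has a solution containing all its inner cells. By~\eqref{eq:deg} and Lemma~\ref{lem:pack},
\[
|K|\le1+\sum_{Z\in\cA}(\deg Z+2)\le1+2\bigl(\VC(\cP_k)+2j\bigr)+2j\le1+8\VC(\cP_k).
\]
This completes the proof. \qed

\section{Missing Details for Section~\ref{sec:vc}}\label{app:vc}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
Root $T$ at a junction. Over all $Z\in\cA$, at most $j$ inner cells correspond to parents. An inner cell that corresponds to a child of $Z$ leads to a member of $\cA$ whose nearest proper ancestor in $\cA$ is $Z$. Each member of $\cA$ arises in this way at most once, so there are at most $2j$ inner cells in total.

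Call a block of $Z\in\cA$ \emph{free} if it has no inner cell, and choose one vertex from each free block. Let $x$ be chosen for $Z$, and let $Z'\in\cA\setminus\{Z\}$. The path from $Z$ to $\pi(x)$ avoids $Z'$. So $x$ lies in the $Z'$-cell of $Z$, which is inner. In particular the chosen vertices are distinct, and there are at least $\sum_{Z\in\cA}\beta(Z)-2j$ of them.

Fix a solution $H_Z$ for each $Z\in\cA$. Flipping $H_Z$ on a free block of $Z$ gives another solution, and affects exactly one chosen vertex. Hence the parity of the $j$ solutions can realize every labeling of the chosen vertices. This proves the first bound. If each $H_Z$ contains all inner cells of $Z$, then a vertex chosen for $Z$ belongs to all the other solutions, whatever free blocks are flipped. So the intersection can realize every labeling too, which proves the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
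For the lower bound, let $q=|\pi(V)|$. Two vertices with different images under $\pi$ lie in different cells of some seam, so some halfspace separates them. Take $\min\{q,k+1\}$ vertices with distinct images. Repeatedly add a halfspace that separates two of them not yet separated. After at most $k$ steps their membership patterns are distinct, so $\cF_k$ shatters them.

Now let $D_k$ be attained by $j\le k$ seams. Theorem~\ref{thm:tree} gives $j\le2q$, and so $j\le2\VC(\cF_k)$. By~\eqref{eq:deg} and Lemma~\ref{lem:pack}, $D_k\le2\VC(\cF_k)+4j\le10\VC(\cF_k)$.

For the upper bound, let $\cF_k$ shatter $Y\subseteq V$. Among the $2^{|Y|}$ samples obtained by labeling $Y$, choose $S$ so that $\lambda_S$ comes last in our order. If $K\subsetneq S$, flip the label of an example outside $K$ to obtain a sample $S'$. Then $\lambda_{S'}$ is consistent with $K$ and strictly precedes $\lambda_S$, so $\lambda_K\neq\lambda_S$. Thus $S$ itself is minimal in the sense of Lemma~\ref{lem:funcore}, and $|Y|\le108D_k+1$.
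\end{proof}

\section{Supervised Learning}\label{app:sup}

\begin{proof}[Proof of Theorem~\ref{thm:check}]
For $\cP_k$ use \CapCheck\ and Lemma~\ref{lem:capcore}. For $\cF_k$ use \FunCheck, Lemmas~\ref{lem:rep} and~\ref{lem:funcore}, and the bound $D_k\le10\VC(\cF_k)$ of Theorem~\ref{thm:vc}. The additive constants are absorbed because $\emptyset,V\in\cC_k$ implies $\VC(\cC_k)\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Run the algorithm $L$ of Theorem~\ref{thm:check} on the set of distinct examples. Its output belongs to $\cC_k$. The error bound is the argument of \citet{BHMZ}, which we recall.

Let $\ell=O(\VC(\cC_k))$ be a positive integer that bounds the core size. Split the sample into $2\ell$ fixed batches, each with at least $t$ examples. Some $\ell$ batches contain a core. On those batches $L$ returns the same hypothesis as on the whole sample, and this hypothesis is consistent with the other $\ell$ batches.

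Now fix any $\ell$ batches. The other batches are independent of them. So the probability that the output of $L$ on the fixed batches has error above $\eps$ and is consistent with the others is at most $(1-\eps)^{\ell t}$. By a union bound, the learner fails with probability at most $4^\ell e^{-\eps\ell t}$. This is at most $\delta$ for $t=\lceil(\ell\ln4+\ln(1/\delta))/(\eps\ell)\rceil$, and then $2\ell t=O((\ell+\log(1/\delta))/\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Let $e(p,b)$ be the number of examples $(x,y)$ with $\pi(x)=p$ and $y\neq b$. The total penalty of $\lambda$ is then the number of errors of $X_\lambda$. For $\cF_k$, the result follows from Lemma~\ref{lem:rep} and Appendix~\ref{app:dp}.

For $\cP_k$, we compare $\emptyset$ with the best member containing $r$, for every $r\in V$. Root $T$ at $\pi(r)$, and require the root to have label $1$. At a seam whose parent has label $0$, allow only the mode ``all $0$'', at cost $0$. At a seam whose parent has label $1$, allow ``all $1$'' at cost $0$, ``all types equal $1$'' at cost $1$, and ``all types lie in $\{0,1\}$'' at cost $2$. The recursion of Appendix~\ref{app:dp} applies unchanged. It remains to show that the labelings of cost at most $k$ define exactly the members of $\cP_k$ that contain $r$.

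Let $r\in X=H_1\cap\dots\cap H_j$, where $j\le k$ and the $H_i$ are nontrivial. Let $\lambda=\prod_ih_i$, with $h_i$ as in~\eqref{eq:h}, so that $X_\lambda=X$. Each $h_i$ equals $1$ at the root, and its zero set is closed under taking descendants. So the same holds for $\lambda$. If the parent of $Z$ has label $1$, then every $h_i$ with $\partial H_i\ne Z$ equals $1$ on all neighbors of $Z$. The cells of color $1$ thus form the intersection of those $H_i$ with $\partial H_i=Z$. According to whether there are zero, one, or at least two of them, the mode of cost $0$, $1$, or $2$ applies. The total cost is at most $k$.

Conversely, let $\lambda$ have cost at most $k$. For each seam $Z$ whose parent has label $1$, let $Y_Z$ be the union of its cells of color $1$. According to the mode, $Y_Z$ is $V$, a solution, or an intersection of two solutions. So $\bigcap_ZY_Z\in\cP_k$, and we show that it equals $X_\lambda$. If $\lambda(\pi(x))=1$, then all junctions on the path from the root to $\pi(x)$ have label $1$. The cell of $Z$ containing $x$ corresponds to one of these junctions or to the parent of $Z$, so $x$ lies in every $Y_Z$. If $\lambda(\pi(x))=0$, let $Z$ be the parent of the first junction with label $0$ on that path. Then $x\notin Y_Z$.
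\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agn}]
Any ERM algorithm for a class $\cC$ is an agnostic $(\eps,\delta)$-learner with $O((\VC(\cC)+\log(1/\delta))/\eps^2)$ examples \citep[Theorem~6.8]{SB}. Apply this to the algorithm of Theorem~\ref{thm:erm}.
\end{proof}

\section{Online Learning}\label{app:online}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
We run weighted majority \citep{LW} over all labelings. Let $\alpha_Z=2^{-\deg Z}/(2n)$, and let the \emph{mass} of a labeling be the product of $\alpha_Z$ over its active seams. On vertex $x$, predict the value of $\lambda(\pi(x))$ that has the larger total mass among the labelings consistent with the past examples.

A labeling is specified by the label of the root and, for each seam, the colors of its children. Given the parent's label, one choice leaves $Z$ inactive, and fewer than $2^{\deg Z-1}$ choices make it active. Since $|\cZ|\le2n$, the total mass is at most $2(1+1/(4n))^{2n}<4$. By Lemma~\ref{lem:rep}, a target in $\cF_k$ has a labeling with at most $k$ active seams. Its mass is at least $2^{-D_k}(2n)^{-k}$, and it always remains consistent. Every mistake at least halves the consistent mass. So the number of mistakes is at most
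\[
D_k+k\log_2(2n)+2\le k\bigl(2d+\log_2(2n)\bigr)+2 .
\]

To compute the masses, prescribe the labels of the past examples and a candidate label for $\pi(x)$. Let $M_p(b)$ be the total mass of the labelings of the subtree of junction $p$ that respect these prescriptions and give label $b$ to $p$. Then $M_p(b)=0$ if $b$ violates a prescription at $p$. Otherwise,
\[
M_p(b)=\prod_{Z\text{ child of }p}\Bigl[(1-\alpha_Z)\prod_{p'\text{ child of }Z}M_{p'}(b)\;+\;\alpha_Z\prod_{p'\text{ child of }Z}\bigl(M_{p'}(0)+M_{p'}(1)\bigr)\Bigr].
\]
This takes $O(|T|)$ operations on rational numbers of $\poly(n)$ bits.
\end{proof}

\end{document}
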